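# FedSMI: Symbolic Uploads Are Communication-Optimal in Non-Convex Federated Learning, Even against Unlimited Local Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSMU uploads one bit per coordinate, and its convergence theorem states an $\mathcal O(d\tau/\sqrt T)$ bound on the average $\ell_1$ gradient norm, where $\tau$ is the longest participation interval. We show that this statement fails under data heterogeneity, and we determine the best rate that any protocol can achieve. With $m$ clients, $B\le d$ bits per upload and enough local computation, the minimax rate is

$$\Theta\left(\sqrt{\frac{dL\Delta\tau}{T}\Big(1+\frac{d}{B\sqrt m}\Big)}\right).$$

A sign-based method, FedSMI, attains it. Our main contribution is the lower bound. It holds for all randomized protocols, even if every client knows its entire loss function and computes without limit. It loses no logarithmic factor and requires only polylogarithmic dimension. In particular, neither more local steps nor much longer messages can improve the one-bit rate $\sqrt{dL\Delta\tau/T}$.

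## 1 Introduction

In federated learning (FL), a server minimizes an average of losses that are held by separate clients. Three factors govern how many rounds this takes.

- **Upload budget.** A client can send few bits per round, often only one sign per parameter.
- **Heterogeneous, intermittent clients.** The losses may be unrelated, and a client may report only once in $\tau$ rounds.
- **Local computation.** Clients can work between uploads, in the hope of saving communication.

The paper *FedSMU: Communication-Efficient and Generalization-Enhanced Federated Learning through Symbolic Model Updates* combines all three. Its Theorem 4.4, which we call the FedSMU theorem, bounds the average $\ell_1$ gradient norm after $T$ rounds by a sum that includes $L\Delta/\sqrt T$ and $d\tau/\sqrt T$. This raises two questions. Is a $1/\sqrt T$ rate attainable with such messages? Could better encoding or more local work give a faster one?

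Oracle lower bounds do not settle the second question. They hide information from an algorithm that queries its loss, whereas a client that owns its data can inspect the whole loss. We therefore work in the model of communication complexity. Our contributions are as follows.

- We give a two-client counterexample to the FedSMU theorem. We replace the method by FedSMI, which has rate $\sqrt{dL\Delta\tau/T}$ at one bit per coordinate, plus a sampling term that vanishes as local computation grows.
- We prove that no protocol improves this rate, even with unlimited local computation and messages of length $\exp(\Theta(d/\log T))/(mT)$.
- We determine the rate below one bit per coordinate. Uploads can shrink to order $d/\sqrt m$ bits at no cost in the order of the rate, and no further.

## 2 Related Works

**Sign-based and compressed FL.** SignSGD (Bernstein et al., 2018) and Lion (Chen et al., 2023) use sign steps. Aggregating local signs is known to be biased under heterogeneity (Chen et al., 2020). Jiang & Zhang (2025, arXiv:2508.12327) analyze distributed Lion with randomized signs. Jiang, Li & Zhang (2026, arXiv:2609.18656) compress gradient increments and take the sign at the server. SCAFCOM (Huang, Li & Li, 2024) treats compression with client sampling, and FedSUM (You & Pu, 2025, arXiv:2512.18275) treats arbitrary participation without compression.

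For compressors of relative variance $\omega$, the factor $1+\omega/\sqrt m$ is achieved by MARINA (Gorbunov et al., 2021) and DASHA (Tyurin & Richtárik, 2023). Our algorithm is assembled from known parts: the DASHA recursion, client momentum (Fatkhullin et al., 2023), and signs after a random rotation (Vargaftik et al., 2021). Its descent analysis follows Cutkosky & Mehta (2020).

**Lower bounds in restricted models.** Carmon et al. (2020) and Arjevani et al. (2023) prove the $\epsilon^{-2}$ and $\epsilon^{-4}$ query bounds. The former has recently been brought to constant dimension (arXiv:2612.39689; arXiv:2612.42959). Distributed versions restrict how clients access their losses, and often how they compress (Huang et al., 2022; Patel et al., 2022). Tyurin (2026, arXiv:2603.20735) names the removal of such restrictions as an open direction in a related setting.

**Lower bounds for unrestricted protocols.** Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) prove bit bounds that grow logarithmically in $1/\epsilon$. Babichenko, Dobzinski & Nisan (2019) and Babichenko & Rubinstein (2020) prove communication hardness for local search and potential games. We know of no earlier bound for unrestricted protocols that matches the $\epsilon^{-2}$ rounds of gradient descent or the $\sqrt m\,d\,\epsilon^{-2}$ communication of MARINA.

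Our hard problem is related to pointer chasing (Nisan & Wigderson, 1993) and hidden pointer chasing (Assadi, Chen & Khanna, 2019). We also borrow the clock coordinate of local-search lower bounds (Aaronson, 2004; Zhang, 2006), two-way pointers along a potential (Hubáček & Yogev, 2017), and the simulation viewpoint of lifting theorems (Göös, Pitassi & Watson, 2017). Hiding a vector in weakly biased copies, and the inequality that controls its leakage, come from distributed estimation (Zhang et al., 2013; Braverman et al., 2016).

## 3 Proposed Method

### 3.1 Notations and Preliminaries

The objective and the performance measure are

$$f(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad \Psi=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_1 .$$

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $T,\ m,\ d$ | rounds, clients, dimension |
| $K$ | stochastic gradients per activation |
| $B,\ \omega=d/B$ | bits per upload, coordinates per bit |
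| $\tau$ | bound on the participation interval |
| $\Delta$ | bound on $f(x_0)-\inf f$ |
| $C,\ c$ | positive universal constants, which may change between lines |

The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\operatorname{sign}(0)=1$.

A participation schedule is **$\tau$-regular** if each client is active in every $\tau$ consecutive rounds. A **cyclic** schedule splits $1,\dots,m$ into $\tau$ consecutive groups, possibly empty, and visits them in turn.

In each round of a **$B$-bit protocol**, the server sends arbitrary messages to the active clients, and each replies with $B$ bits. All parties may keep state and use shared or private randomness. The model $x_t$ is any function of the server's information. The protocol is **unrestricted** if the replies of client $i$ may depend arbitrarily on the whole function $F_i$. This includes every local solver and every $K$.

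### 3.2 Why Averaging Signs Fails

**Proposition 3.1.** *There is an instance satisfying the assumptions of the FedSMU theorem, with exact gradients and full participation, on which FedSMU has $\Psi=1$ for all $T$.*

*Proof.* Let $d=1$, $F_1(x)=\sin x+2x$ and $F_2(x)=\sin x-2x$, and start from $0$. Both losses are $1$-smooth with gradients bounded by $3$. Every local update of client 1 is negative, and every local update of client 2 is positive. For any momentum parameters $\beta_1,\beta_2\in[0,1)$, the uploaded signs are therefore $-1$ and $+1$. They cancel, and weight decay fixes $0$. Hence $x_t=0$ and $f'(x_t)=1$ for all $t$. □

For fixed $\beta_2<1$, the bound in the FedSMU theorem tends to zero, so the theorem is false as stated. We will use signs to track the clients' momenta, and choose a direction only after averaging.

### 3.3 Proposed FedSMI

Fix $r_0>0$, and let $p=\lceil B/2\rceil$ and $q=\lfloor B/2\rfloor$. To encode $u\in\mathbb R^d$:

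1. Let $r$ be the least element of $\{2^jr_0:0\le j\le2^q-2\}$ with $r\ge\|u\|$. Set $\hat r=r$ with probability $\|u\|/r$, and $\hat r=0$ otherwise.
2. Let $U$ consist of $p$ rows of a fresh, shared, Haar-distributed orthogonal matrix. Send $\operatorname{sign}(Uu)$ and the index of $\hat r$.

This takes $B$ bits. With $\mu_d=\mathbb E|U_{11}|$, the decoded vector is

$$\mathcal Q(u)=\frac{\hat r}{p\mu_d}U^\top\operatorname{sign}(Uu).$$

Rounds are grouped into windows of length $\tau$. The model equals $x^e$ throughout window $e$.

**Algorithm 1: Federated learning through Symbolic Momentum Increments (FedSMI).**

1. Initialize $x^1=x_0$ and $v_i^0=h_i^0=0$. Set $a=1/(48\omega)$.
2. In window $e$, each client $i$ does the following at its first activation:
   - average $K$ fresh stochastic gradients at $x^e$ to obtain $g_i^e$;
   - set $v_i^e=(1-\beta)v_i^{e-1}+\beta g_i^e$;
   - encode and upload $u_i^e=v_i^e-v_i^{e-1}-a(h_i^{e-1}-v_i^{e-1})$;
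   - set $h_i^e=h_i^{e-1}+\mathcal Q(u_i^e)$.
3. The server updates $\bar h^e=\frac1m\sum_ih_i^e$ from the uploads.
4. It sets $x^{e+1}=x^e$ if $e\le W$, and $x^{e+1}=x^e-\gamma\operatorname{sign}(\bar h^e)$ otherwise.

## 4 Theoretical Results on Convergence

We keep the assumptions of the FedSMU theorem.

**Assumption 4.1** (Smoothness). *Each $\nabla F_i$ is $L$-Lipschitz.*

**Assumption 4.2** (Variance). *Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.*

**Assumption 4.3** (Gradient bound). *Stochastic gradients have norm at most $G$.*

Put $X=L\Delta\tau/T$, $\bar\sigma=\sigma/\sqrt{mK}$, $\Lambda=\log\big(3dT(1+G^2/(L\Delta))\big)$, and

$$\varepsilon=\sqrt{X(1+\omega/\sqrt m)}+(X\bar\sigma^2)^{1/4}+(\omega X\bar\sigma)^{1/3}.$$

**Theorem 4.4** (Upper bound). *Let Assumptions 4.1–4.3 hold. Suppose that $C\Lambda\le B\le d$ and that $T$ is large enough that $\omega\Lambda\varepsilon\le\sqrt{L\Delta}$. Choose*

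$$\beta=X/\varepsilon^2,\qquad r_0=X/\varepsilon,\qquad \gamma=r_0/(L\sqrt d),\qquad W=\lceil C\Lambda(\omega+1/\beta)\rceil .$$

*On every $\tau$-regular schedule, FedSMI satisfies $\Psi\le C\sqrt d\,\varepsilon$. In particular, for $B=d$,*

$$\Psi\le C\sqrt{\frac{dL\Delta\tau}{T}}+C\sqrt d\Big(\frac{L\Delta\sigma^2\tau}{mKT}\Big)^{1/4}.$$

*Proof.* See Appendix A. □

**Theorem 4.5** (Lower bound). *Let $m\ge2$, $T\ge\tau$, $G\ge\sqrt{L\Delta}$ and $d\ge C\log(2T)\log(2mBT)$. Fix a cyclic schedule and any unrestricted randomized $B$-bit protocol. Each of the following bounds holds on some instance that satisfies Assumptions 4.1–4.3 with $\sigma=0$ and has initial gap at most $\Delta$.*

*(a) For any $B$ allowed above, $\ \Psi\ge c\sqrt{dL\Delta\tau/T}$.*

*(b) If $B\le d$ and $T\ge\tau\sqrt m\,d/B$, then*

$$\Psi\ge c\sqrt{\frac{dL\Delta\tau}{T}\cdot\frac{d}{B\sqrt m}}.$$

*Proof.* See Appendices B–D. □

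**Corollary 4.6** (Minimax rate). *Assume the conditions on $m,G,d$ in Theorem 4.5, together with*

$$C\Lambda\le B\le d,\qquad T\ge9\tau\omega^2\Lambda^2(1+\omega/\sqrt m),\qquad K\ge\max\Big\{1,\frac{\omega^2\sigma^2T}{mL\Delta\tau}\Big\}.$$

*The best worst-case value of $\Psi$, over instances and $\tau$-regular schedules, is*

$$\Theta\left(\sqrt{\frac{dL\Delta\tau}{T}\Big(1+\frac{d}{B\sqrt m}\Big)}\right).$$

*This holds both for protocols using $K$ stochastic gradients per activation and for unrestricted protocols.*

*Proof.* The condition on $K$ gives $\varepsilon\le3\sqrt{X(1+\omega/\sqrt m)}$, so Theorem 4.4 applies. For the lower bound, use Theorem 4.5(a) if $\omega\le\sqrt m$. Otherwise $T\ge\tau\omega^2\ge\tau\sqrt m\,\omega$, and part (b) applies. □

*Remark 4.7.* At one bit per coordinate, the dependence on dimension and participation is $\sqrt{d\tau}$, in place of the $d\tau$ stated for FedSMU. Higher precision cannot improve its order. Some bound on $B$ is necessary, since a client could otherwise upload a fine table of its gradient.

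*Remark 4.8.* In the range of Corollary 4.6, reaching $\Psi\le\sqrt d\,\epsilon$ on a cyclic schedule takes $\Theta\big((mB+\sqrt m\,d)L\Delta/\epsilon^2\big)$ uploaded bits. Since $\|v\|_1\le\sqrt d\|v\|$, the lower bound also applies to Euclidean accuracy $\epsilon$. Thus the $\sqrt m\,d/\epsilon^2$ cost of MARINA is inherent in the problem.

## 5 Limitations

We do not claim that the noise terms in Theorem 4.4 are optimal. For fixed $K$ and $\sigma>0$, the bound decays as $T^{-1/4}$, the classical stochastic rate. The factor $\tau$ is a worst case over schedules, and random sampling may permit better rates. The constants in the lower bound are far from optimized. We report no experiments.

## 6 Conclusion

The $1/\sqrt T$ rate sought by FedSMU is attainable with one bit per coordinate, provided that signs encode momentum increments and local batches are large enough. We identified its exact dependence on dimension, participation, number of clients and bit budget. No amount of local computation improves that dependence.

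## A Proof of Theorem 4.4

Let $E=\lceil T/\tau\rceil$, and complete the last window fictitiously if necessary. The hypotheses give $X\le\varepsilon^2\le L\Delta$. Hence $T\ge\tau$, $\beta\le1$ and $r_0\ge\sqrt{L\Delta}/T$. Write $\zeta_i^e=h_i^e-v_i^e$.

**The quantizer.** Rotational invariance gives $\mathbb E\,U^\top\operatorname{sign}(Uu)=p\mu_du/\|u\|$ for $u\neq0$, so $\mathcal Q$ is unbiased. Since $\mathbb EU_{11}^2=1/d$ and $\mathbb EU_{11}^4\le3/d^2$, Hölder's inequality gives $\mu_d^2\ge1/(3d)$. Thus $\|\mathcal Q(u)\|^2\le6\omega\hat r^2$. Also $\mathbb E\hat r^2=r\|u\|\le2\|u\|^2+r_0^2$, so

$$\mathbb E\|\mathcal Q(u)-u\|^2\le12\omega\|u\|^2+6\omega r_0^2. \tag{1}$$

The grid never overflows. Indeed, $\|v_i^e\|\le G$ and $\hat r\le2\|u\|+r_0$ give, inductively,

$$\|\zeta_i^e\|\le2\|\zeta_i^{e-1}\|+C\sqrt\omega(G+r_0).$$

All inputs therefore have norm at most $C2^E\sqrt\omega(G+r_0)$. This is below $r_02^{2^q-2}$ when $B\ge C\Lambda$.

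**Momentum.** Each local gradient changes by at most $L\gamma\sqrt d=r_0$ per window. Unrolling the recursion writes $v_i^e-\nabla F_i(x^e)$ as a sum of three terms:

- an initial term of norm at most $(1-\beta)^eG$;
- a drift of norm at most $r_0/\beta$;
- a weighted sum of sampling errors, with second moment at most $\beta\sigma^2/K$.

The average of the third term over clients has second moment at most $\beta\bar\sigma^2$. From $v_i^e-v_i^{e-1}=\beta(g_i^e-v_i^{e-1})$ we also obtain

$$\big(\mathbb E\|v_i^e-v_i^{e-1}\|^2\big)^{1/2}\le2\beta\sigma/\sqrt K+2r_0+(1-\beta)^{e-1}G. \tag{2}$$

**Tracking.** We have $\zeta_i^e=(1-a)\zeta_i^{e-1}+\mathcal Q(u_i^e)-u_i^e$. By (1) and $(1-a)^2+24\omega a^2\le1-a$,

$$\mathbb E\|\zeta_i^e\|^2\le(1-a)\mathbb E\|\zeta_i^{e-1}\|^2+24\omega\,\mathbb E\|v_i^e-v_i^{e-1}\|^2+6\omega r_0^2 .$$

Substituting (2) and summing gives

$$\mathbb E\|\zeta_i^e\|^2\le C\omega^2(r_0^2+\beta^2\sigma^2/K)+C\omega G^2e\,(1-\min\{a,\beta\})^{e-1}.$$

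For $W<e\le E$, both the last term and $(1-\beta)^{2e}G^2$ are at most $X$. Quantization errors are conditionally centered and conditionally independent across clients, so the $\zeta_i^e$ are orthogonal in $L^2$. Therefore, for $e>W$,

$$\mathbb E\|\bar h^e-\nabla f(x^e)\|\le C\Big(\sqrt X+\frac{r_0}\beta+\frac{\omega r_0}{\sqrt m}+\sqrt\beta\,\bar\sigma+\omega\beta\bar\sigma\Big)\le C\varepsilon .$$

**Descent.** For $e>W$, smoothness gives

$$f(x^{e+1})\le f(x^e)-\gamma\|\nabla f(x^e)\|_1+2\gamma\sqrt d\,\|\bar h^e-\nabla f(x^e)\|+L\gamma^2d/2 .$$

Since $\Delta/(\gamma E)\le\sqrt d\,\varepsilon$ and $L\gamma d\le\sqrt d\,\varepsilon$, summing yields $\frac1E\sum_{W<e\le E}\mathbb E\|\nabla f(x^e)\|_1\le C\sqrt d\,\varepsilon$.

During the first $W$ windows, $\|\nabla f(x^e)\|_1\le\sqrt{2dL\Delta}$. Moreover,

$$W/E\le C\omega\Lambda\varepsilon^2/(L\Delta)\le C\varepsilon/\sqrt{L\Delta}.$$

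As $\tau/T\le2/E$, we conclude that $\Psi\le C\sqrt d\,\varepsilon$. When $\omega=1$, the third term of $\varepsilon$ is a weighted geometric mean of $\sqrt X$ and the second term. This gives the last claim. □

## B Proof of Theorem 4.5

We hide a chain of random keys among exponentially many decoys. Every approximate stationary point will reveal the last key, and each link of the chain will cost communication. Auxiliary symbols in Appendices B–D are independent of those in Algorithm 1.

### B.1 The Hidden Path

For $H\ge1$, define sequences of **levels** by

$$\Sigma_0=(0),\qquad\Sigma_\ell=(\ell,\Sigma_{\ell-1},\ell,\Sigma_{\ell-1},\ell),\qquad(\ell_1,\dots,\ell_N)=\Sigma_H .$$

Then $N\le4\cdot2^H$, consecutive levels differ by one, and exactly $2^H$ entries are $0$. Set

$$b^{(\ell)}=\Big\lfloor\frac d{20}\Big(2^{-\ell}+\frac1{H+1}\Big)\Big\rfloor,\qquad b_j=b^{(\ell_j)},\qquad V_j=\{\pm b_j^{-1/2}\}^{b_j}.$$

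Let $V_{N+1}=V_N$, and let $V_0$ and $V_{-1}$ be single points. The **keys** $z_j\in V_j$ are independent and uniform.

There will be $M$ parties who communicate $S$ bits in total. We assume

$$d\ge C(H+1)\log(2NMS). \tag{3}$$

Then every $b_j$ with $1\le j\le N$ exceeds a large multiple of $\log(2NMS)$, and adjacent $b_j$ differ by a factor of at most $3$.

Put $c_0=10^{-4}$, $k_0=1$ and $k_j=\lceil e^{c_0b_j}\rceil$. Inputs consist of batches $j=0,\dots,N$. A recipient of batch $j$ gets a list of $k_j$ independent uniform items. One uniformly chosen position is overwritten by its **true item**; we call this *planting*. We use two distributions.

- **Model I.** Here $M=2$. The batches go to the two parties alternately. Items lie in $V_j\times V_{j+1}$, and the true item is $(z_j,z_{j+1})$. Set $\lambda=2$.
- **Model II.** Here $M\ge m_0$, where the constant $m_0$ ensures $\rho:=200/\sqrt M\le10^{-6}$. Every party receives its own list in every batch. Items lie in $V_j\times V_{j-1}\times V_{j+1}$, and a true item is $(z_j,\tilde z_{j-1},\tilde z_{j+1})$. Each tilde denotes a fresh copy whose coordinates are flipped independently with probability $(1-\rho)/2$. Set $\lambda=1/\rho$.

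Each party converts its items to **records** $(v,p^-,p^+)$, consisting of a label, a backward pointer and a forward pointer.

- In Model I, an item $(v,v')$ of batch $j$ gives $(v,0,2v')$ in layer $j$ and $(v',2v,0)$ in layer $j+1$. The party without batch $0$ adds $(z_0,0,0)$ in layer $0$.
- In Model II, an item $(v,v^-,v^+)$ gives $(v,\lambda v^-,\lambda v^+)$ in layer $j$.

We ignore layer $N+1$ and pointers into layers outside $1,\dots,N$. All pointers have norm at most $\lambda\le M$.

Call the input **regular** if the following hold.

1. In each layer $1\le j\le N$, every party has exactly one label $z_j$, every other label occurs once in total, and distinct labels have inner product at most $1/20$ in absolute value.
2. The average over parties of the pointers $p^\pm$ attached to $z_j$ is within $1/100$ of $z_{j\pm1}$.

The input is regular with probability at least $3/4$. For the first condition, layer $j$ has at most $4Me^{3c_0b_j}$ labels, and two independent labels violate the bound with probability at most $2e^{-b_j/800}$. The second condition is exact in Model I. In Model II, let $b$ be the dimension of the pointer. The coordinates $Z_k$ of $\sqrt b$ times its error are independent and sub-Gaussian with variance proxy $v=1/40000$. Hence $\mathbb Ee^{Z_k^2/(4v)}\le\sqrt2$ and $\Pr(\sum_kZ_k^2>4vb)\le e^{-b/2}$. A union bound and (3) finish the check.

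### B.2 Two Propositions and the Reduction

**Proposition B.1.** *From its own records, each party can construct $\Phi_i:\mathbb R^{d'}\to\mathbb R$, where $d'\le d/2$. For every regular input, these functions and their average $\Phi$ satisfy:*

1. *$\Phi_i$ is $C\lambda$-smooth and $\|\nabla\Phi_i\|\le C(2^{H/2}+\lambda)$;*
2. *$\Phi(0)-\inf\Phi\le C2^H$;*
3. *if $\|\nabla\Phi(x)\|\le c$, then a fixed block $Y$ of coordinates of $x$ is nonzero and satisfies $\langle Y/\|Y\|,z_N\rangle\ge0.98$.*

In a *blackboard protocol*, parties write bits publicly. Each bit depends on the writer's input and the earlier bits.

**Proposition B.2.** *There is a universal $c_1>0$ with the following property. Assume (3). Suppose the $S$ bit positions of a deterministic blackboard protocol are divided into $R\le2^{H-1}$ fixed consecutive blocks, and one of these conditions holds:*

1. *the input follows Model I, and each block has a single fixed writer;*
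2. *the input follows Model I, and each block has at most $c_1d$ bits;*
3. *the input follows Model II, and each block has at most $c_1Md$ bits.*

*Then any unit vector $\hat y$ computed from the transcript satisfies $\Pr(\langle\hat y,z_N\rangle\ge0.98)\le1/4$.*

*Proof of Theorem 4.5.* Fix the protocol's randomness and order its uploads by round and client index. Server messages are functions of earlier uploads. After padding, we have a blackboard protocol with $S=mB\lceil T/\tau\rceil$ bits.

In Model I, one party simulates the first $\lfloor m/2\rfloor$ clients and the other simulates the rest. In Model II, each client is a party. Choose the model and the blocks as follows.

- For (a), use condition 1 with $R=2\lceil T/\tau\rceil$.
- For (b) with $m<m_0$, use condition 2.
- For (b) with $m\ge m_0$, use condition 3.

In both cases of (b), we can take $R\le CBT/(\tau d)$, because $BT/(\tau d)\ge\sqrt m$. Let $H$ be the least integer with $2^H\ge\max\{2R,\lambda\}$. Then $2^H\le CT$, so (3) holds. Furthermore,

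$$\lambda2^H\le CT/\tau\ \text{ in (a)},\qquad\lambda2^H\le C\sqrt m\,BT/(\tau d)\ \text{ in (b)}. \tag{4}$$

Kashin's theorem (1977) states that $\mathbb R^d$ has a subspace of dimension $\lfloor d/2\rfloor$ on which $\|v\|_1\ge c\sqrt d\|v\|$. Let $P$ embed $\mathbb R^{d'}$ isometrically in it. Give party $i$ the function

$$\frac{C_2\lambda\epsilon^2}{L}\,\Phi_i\Big(\frac{L\,P^\top(x-x_0)}{C_2\lambda\epsilon}\Big),\qquad\epsilon=c_2\sqrt{\frac{L\Delta}{\lambda2^H}}.$$

In Model I, each client in a group of size $m'$ receives $m/(2m')\le3/2$ times its party's function. In both models, $\nabla f=\epsilon P\nabla\Phi$.

Choose $C_2$ large and then $c_2$ small. By Proposition B.1 and $2^H\ge\lambda$, regular inputs give $L$-smooth losses, initial gap at most $\Delta$, and gradients bounded by $\sqrt{L\Delta}$. Extend the reply rules arbitrarily wherever an irregular input leaves them undefined.

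For each $t$, Propositions B.1 and B.2 show that, with probability at least $1/2$, the input is regular and $\|\nabla f(x_t)\|_1\ge c\sqrt d\,\epsilon$. Averaging over $t$ and the protocol's randomness gives a regular input with $\Psi\ge c\sqrt d\,\epsilon$. Now apply (4). □

## C Proof of Proposition B.1

The function has a clock coordinate, which descent advances only when the current key is correct. A key of level $\ell$ certifies progress of order $2^\ell$. This lets us erase earlier keys and reuse their coordinates.

### C.1 Construction

**Coordinates.** Let $\theta(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ and $1$. Then $\theta(1-\theta)\le\theta'\le6\sqrt\theta$. Let $\delta>0$ be a small universal constant. No constant $C$ below depends on $\delta$.

The variables are a clock $s\in\mathbb R$ and two **registers** $Y\in\mathbb R^{b^{(\ell)}}$ for each level $\ell$. Thus $d'\le1+0.3d\le d/2$. A register of level $\ell$ has width $w=2^{\ell/2}$, and we write $y=Y/w$. Successive keys of one level use its two registers alternately. Let $y_j$ and $w_j$ refer to the register of key $j$.

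**Schedule.** We define continuous amplitudes $a_j(s)$ and couplings $\kappa_j(s)$. For $s\le0$, let $a_0(s)=s$ and let all others vanish.

From $s=0$, perform steps $j=1,\dots,N$. Step $j$ has four phases, each of length $u_j=2^{2\ell_j/3}$. In a phase starting at $s_0$, write $\vartheta(s)=\theta((s-s_0)/u_j)$. Unlisted amplitudes stay constant, and unlisted couplings vanish.

| Phase | Amplitudes | $\kappa_j$ |
|---|---|---|
| 1 | $a_{j-1}'=1$ | $\delta w_j\vartheta$ |
| 2 | $a_{j-1}'=1-\vartheta,\quad a_j'=\vartheta$ | $\delta w_j$ |
| 3 | $a_j'=1$ | $\delta w_j(1-\vartheta)$ |
| 4 | $a_k'=-\vartheta'A_k$ for $k\in I_j$, $\quad a_j'=1+\vartheta'\sum_{k\in I_j}A_k$ | $0$ |

Here $A_k$ is the value of $a_k$ at the start of phase 4, and $I_j=\{1\le k<j:A_k>0,\ \ell_k\le\ell_j\}$. So key $j$ absorbs every live key whose level is at most its own. After step $N$, add a final phase of length $u_N$ with $a_N'=1-\vartheta$. All amplitudes are then constant.

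We record three properties.

*Registers do not clash.* After each step, the live keys $j\ge1$ have strictly decreasing levels, and each is the latest key of its level. The keys in use during a step therefore occupy distinct registers. Since key $j-1$ has level at least $\ell_j-1$, the set $I_j$ has at most two members, of levels $\ell_j-1$ and $\ell_j$.

*Amplitudes are bounded.* A copy of $\Sigma_\ell$ lasts at most $12\sum_{\ell'\le\ell}2^{\ell-\ell'}2^{2\ell'/3}\le C2^\ell$. The key preceding it, if any, has already absorbed all keys of level at most $\ell$. Hence no earlier amplitude enters the copy. Allowing for growth during the following step, we get

$$0\le a_j\le Cw_j^2,\qquad|a_j'|\le Cw_j,\qquad|a_j''|\le C\qquad(j\ge1). \tag{5}$$

*Growth is controlled.* In phases 1, 3 and 4, exactly one amplitude increases. Call its key the **leader**. A leader $k\ge1$ satisfies

$$1\le a_k'\le Ca_k/w_k. \tag{6}$$

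Indeed, $a_k\ge u_k/2\ge w_k/2$, which suffices in phases 1 and 3. In phase 4, let $A\le Cw_k^2$ be the total being absorbed. Then $a_k\ge u_k/2+\vartheta A\ge\sqrt{2u_k\vartheta A}$, and

$$\vartheta'A\le6\sqrt\vartheta A/u_k\le Ca_k\sqrt A/u_k^{3/2}\le Ca_k/w_k .$$

**Key tests.** For $y\ne0$, write $\hat y=y/\|y\|$. For a label $v$, define

$$\chi_v(\hat y)=\theta(100\langle\hat y,v\rangle-98),\qquad\psi_v(y)=\theta(\|y\|-1)\chi_v(\hat y).$$

On the support of $\chi_v$ we have $\|\hat y-v\|\le0.2$. Thus distinct labels of a layer have disjoint supports. Let $\mathcal L_{j,i}$ be the records of party $i$ in layer $j$, and set

$$c_{j,i}(y)=3\sum_{\mathcal L_{j,i}}\psi_v(y)-2\theta(\|y\|-1).$$

The average over parties is

$$c_j(y)=\theta(\|y\|-1)\,q_j(\hat y),\qquad q_j=3\chi_{z_j}+\frac3M\sum_{v\ne z_j}\chi_v-2 .$$

Hence $-2\le c_j\le1$, and $q_j\le-1/2$ wherever $\chi_{z_j}=0$. If $c_j(y)>0$, then $\langle\hat y,z_j\rangle\ge0.98$ and $\psi_{z_j}(y)\ge c_j(y)$.

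**Pointers.** Let $\varphi(t)=\int_0^t\big(1-\theta((r-5)/2)\big)dr$. It equals $t$ for $t\le5$ and $6$ for $t\ge7$. Define

$$g(y;p)=\varphi(\|y\|)\langle p,\hat y\rangle-\varphi(\|y\|)^2/6,$$

$$J_{j,i}(y,y')=36\big(c_{j-1,i}(y)+c_{j,i}(y')\big)+\sum_{\mathcal L_{j-1,i}}\psi_v(y)g(y';p^+)+\sum_{\mathcal L_{j,i}}\psi_v(y')g(y;p^-).$$

Key $0$ has no register. We take its test and $\psi_{z_0}$ to be identically $1$, and omit the last sum when $j=1$. Finally, set

$$\Phi_i=s-2\sum_{j=0}^Na_j(s)c_{j,i}(y_j)-\sum_{j=1}^N\kappa_j(s)J_{j,i}(y_{j-1},y_j)+\delta^2\sum_{\text{registers}}w\sqrt{1+\|y\|^2}.$$

We call the last sum the centering term.

### C.2 Smoothness and Initial Gap

By disjointness of supports, the value, gradient and Hessian of $c_{j,i}$ are bounded by $C$, independently of dimension. The same bounds hold with $C\lambda$ for $J_{j,i}$. They hold with $C$ for its average $J_j$, because true pointers average to norm at most $1.01$ and decoys have weight $1/M\le1/\lambda$.

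The gradient of $\Phi_i$ is locally Lipschitz, so it suffices to bound its Hessian almost everywhere. The blocks $a_j\nabla^2c_{j,i}/w_j^2$ lie in distinct registers and are bounded by (5). At most three amplitudes vary at once, and (5) bounds their mixed and clock derivatives. At most one coupling is active, and it contributes $C\lambda$. Centering contributes at most $1$. Thus $\Phi_i$ is $C\lambda$-smooth.

Likewise, $\sum_{j\ge1}(a_j/w_j)^2\le C\sum_{\ell\le H}2^\ell$ and (5) give $\|\nabla\Phi_i\|\le C(2^{H/2}+\lambda)$.

Let $\bar s\le C2^H$ be the length of the schedule. We have $\sum_ja_j(s)\le\min\{s,\bar s\}$, so $s-2\sum_ja_jc_j\ge-\bar s$. The coupling term has size at most $C2^{H/2}$, and centering is minimized at $0$. This proves parts 1 and 2.

### C.3 Location of Stationary Points

Suppose $\|\nabla\Phi\|\le\delta^3$. When $\|y\|\ge1$, centering has radial derivative at least $\delta^2/\sqrt2>\delta^3$ with respect to $Y$. For $\|y\|\ge7$, all other terms are radially constant. Hence every register has $\|y\|\le7$.

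If $s\le0$, then $\partial_s\Phi=-1$. We now exclude the four phases of each step.

**Phases 1, 3 and 4.** For a key $k\ge1$ with $c_k(y)>0$, we claim that

$$c_k(1-c_k)\le2\|\nabla c_k\|. \tag{7}$$

Write $c_k=\theta_1q$, where $\theta_1=\theta(\|y\|-1)$ and $q=3\chi_{z_k}-2$. The radial derivative is at least $c_k(1-\theta_1)$. If $\chi_{z_k}<1$, then $\sqrt{1-\langle\hat y,z_k\rangle^2}\ge0.14$, so the tangential gradient has norm at least

$$300\,\theta_1\chi_{z_k}(1-\chi_{z_k})\cdot0.14/7\ge c_k(1-q).$$

Since $1-c_k\le(1-\theta_1)+(1-q)$, (7) follows.

Let $k\ge1$ be the leader. Coupling and centering have gradient at most $C\delta$ in its register, so $a_k\|\nabla c_k\|/w_k\le C\delta$. By (6) and (7), $a_k'c_k(1-c_k)\le C\delta$ whenever $c_k>0$. For small $\delta$, therefore,

$$a_k'c_k\le1/8\qquad\text{or}\qquad a_k'(1-c_k)\le1/8. \tag{8}$$

The second alternative also holds for leader $0$.

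In phases 1 and 3, $\partial_s\Phi=1-2c_k-\kappa_j'J_j$. By (8), its absolute value is at least $3/4-C\delta$, a contradiction.

In phase 4 there is no coupling. If $k\in I_j$ had $c_k<0$, then $\|y_k\|>1$ and $-2a_kc_k$ would be radially nondecreasing. Centering would then violate stationarity. Thus $0\le c_k\le1$ for $k\in I_j$. Now

$$\partial_s\Phi=1-2a_j'c_j+2\sum_{k\in I_j}|a_k'|c_k,\qquad\sum_{k\in I_j}|a_k'|=a_j'-1 .$$

The alternatives in (8) give $\partial_s\Phi\ge3/4$ and $\partial_s\Phi\le-3/4$, respectively. Both are contradictions.

**Phase 2.** Here $\partial_s\Phi=1-2\big((1-\vartheta)c_{j-1}+\vartheta c_j\big)$, so one of the two tests is at least $1/4$. We show that this forces the other test to equal $1$. Applying this implication in both directions gives $\partial_s\Phi=-1$, a contradiction. For $j=1$, only the direction from key $0$ is needed.

Let $y$ be the register whose test is at least $1/4$, and let $z$ be its key. Let $y',z',a,q,w'$ denote the register, key, amplitude, angular function and width on the other side. Apart from centering, the dependence of $\Phi$ on $y'$ is

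$$-\theta(\|y'\|-1)\Gamma(\hat y')-\kappa_j\psi_z(y)g(y';\bar p),\qquad\Gamma=(2a+36\kappa_j)q+\kappa_j\sum_v\bar g_v\chi_v .$$

Here $\|\bar p-z'\|\le0.01$. The numbers $\bar g_v$ are averaged values of $g(y;\cdot)$, and $|\bar g_v|\le18$. Consequently:

- $\Gamma\le0$ wherever $\chi_{z'}=0$;
- away from decoy supports, $\Gamma$ is an increasing affine function of $\chi_{z'}$;
- $\Gamma\ge0$ wherever $\chi_{z'}=1$.

Put $t=\|y'\|$ and $\mu=\langle\hat y',z'\rangle$. On decoy supports, $\mu\le0.25$. Consider four cases.

1. **$t>1$ and $\mu\le0.3$.** The radial derivative of $g$ is at most $\varphi'(t)(0.31-1/3)\le0$, and $\Gamma\le0$. Centering violates stationarity.
2. **$t\le1$.** The term containing $\Gamma$ has zero gradient. Along $z'$, the derivative of $g$ is at least $0.99-1/3$.
3. **$t>1$ and $0.3<\mu<0.99$.** Along the unit tangent toward $z'$, the function $\Gamma$ is nondecreasing. The derivative of $g$ is at least $\frac57(0.14-0.01)>0.09$.
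4. **$1<t<2$ and $\mu\ge0.99$.** The product $\theta(t-1)\Gamma$ is radially nondecreasing. The radial derivative of $g$ is at least $0.98-2/3$.

We have $\kappa_j\psi_z(y)/w'\ge\delta/6$. In cases 2–4, $\Phi$ therefore has a unit directional derivative at most $-0.09\delta/6+\delta^2<-\delta^3$. The only remaining possibility is $t\ge2$ and $\mu\ge0.99$, where the test equals $1$. This proves the implication.

**After step $N$.** We are left with $\partial_s\Phi=1-2a_N'c_N$, where $0\le a_N'\le1$. Stationarity forces $c_N>0$, and hence $\langle\hat y_N,z_N\rangle\ge0.98$. □

## D Proof of Proposition B.2

We simulate the protocol while planting the batches one at a time. Each batch is planted just before the transcript could become sensitive to it. Two auxiliary lemmas are proved in Section D.3.

### D.1 The Simulation

A partial transcript $\pi$ restricts the input of party $i$ to a set $A_i(\pi)$. Fix the keys and all true items. Let $\alpha_i^r(\pi)$ be the probability of $A_i(\pi)$ when batches $0,\dots,r-1$ are planted and the later lists are entirely uniform. Put

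$$p^r(\pi)=\prod_i\alpha_i^r(\pi).$$

The parties' inputs are conditionally independent, so $p^{N+1}$ is the true conditional law of the transcript.

Let $\mathcal G_r$ consist of $z_1,\dots,z_r$ and the true items of batches before $r$. With $D=S+\log N+10$, define for $r\le N$

$$\operatorname{risk}_r(\pi)=\sum_i\mathbf 1\{\alpha_i^r(\pi)\ge e^{-D}\}\;\mathbb E\Big[\Big(1-\frac{\alpha_i^{r+1}(\pi)}{\alpha_i^r(\pi)}\Big)_+\Bigm|\mathcal G_r\Big].$$

Call $\pi$ **$r$-risky** if this exceeds $\eta=1/(100N)$. No transcript is $(N+1)$-risky.

The simulation starts in epoch $r=1$ with the empty transcript. In state $(\pi,r)$ it acts as follows.

- If $|\pi|<S$ and neither $\pi0$ nor $\pi1$ is $r$-risky, append bit $\iota$ with probability $p^r(\pi\iota)/p^r(\pi)$.
- Otherwise, if $r\le N$, **leave** the epoch. Abort if $p^r(\pi)<e^{-D}$. If not, move to $(\pi,r+1)$ with probability $\min\{1,p^{r+1}(\pi)/p^r(\pi)\}$, and abort with the remaining probability.
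- If $|\pi|=S$ and $r=N+1$, finish.

Given the keys and true items, each state has at most one path leading to it. Induction along this path gives

$$\Pr\big(\text{reach }(\pi,r)\mid\text{keys and true items}\big)\le p^r(\pi). \tag{9}$$

In particular, the law of finished simulations is dominated by the true law.

Within epoch $r$, the simulation consults only $\mathcal G_r$ and the transcript. We may therefore draw $z_r$ and the true items of batch $r-1$ after the decision to leave epoch $r-1$.

### D.2 Few Epochs End Early

Condition on the history at that decision, and let $\pi_0$ be the current transcript. For $r=1$ this history is empty. In Model II, condition also on the backward copies in batch $r-1$. We do not condition on surviving the transition. Then $z_r$ is uniform. In Model II, the forward copies $\xi_1,\dots,\xi_M$ in batch $r-1$ are conditionally independent noisy copies of it.

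Let $\Pi$ be the continuation of $\pi_0$ to the end of the block containing the next bit, generated with $r$ held fixed. The writer $i$ uses probabilities $\alpha_i^r(\pi\iota)/\alpha_i^r(\pi)$, or a fair coin if the denominator vanishes. This agrees with the simulation while it remains in epoch $r$. Call the resulting law $\mathsf F$. In Model II it has the product form

$$\mathsf F(\Pi=\pi\mid z_r,\xi)=\prod_it_i(\pi,\xi_i). \tag{10}$$

Define a reference law $\mathsf R$ by drawing $\Pi$ and $z_r$ independently from their marginals. In Model II, then draw $\xi$ from its $\mathsf F$-conditional law given both. We have $\mathrm{KL}(\mathsf F\|\mathsf R)=I(z_r;\Pi)$.

For any transcript $\pi'$ determined by $\Pi$, we claim that

$$\mathbb E_{\mathsf R}\operatorname{risk}_r(\pi')\le M\sqrt D\,e^{-0.4c_0b_r}. \tag{11}$$

In Model I, only the recipient of batch $r$ contributes. Its earlier true items are fixed, and its next item $(z_r,z_{r+1})$ is uniform given $\Pi$. Lemma D.1 gives (11).

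In Model II, fix $\Pi=\pi$ and a party $i$. Let $\nu_i$ be the distribution proportional to $t_i(\pi,\cdot)$. By (10), for every $z_r$ the conditional law of $\xi_i$ has density at most $\big(\frac{1+\rho}{1-\rho}\big)^{b_r}\le e^{3\rho b_r}$ with respect to $\nu_i$. In the next true item, $z_r$ and $\tilde z_{r+1}$ are uniform, while the fresh copy $\tilde z_{r-1}$ has density at most $e^{3\rho b_r}$. The joint law of $\xi_i$ and this item is thus at most $e^{6\rho b_r}$ times $\nu_i\otimes\text{Uniform}$. Apply Lemma D.1 for each fixed $\xi_i$. Since $6\rho-c_0/2\le-0.4c_0$, we obtain (11).

Let $\mathcal E$ be the event that $\pi_0$, or a one-bit extension examined during the continuation, is $r$-risky. There are at most $2S+1$ such transcripts. Markov's inequality, (11) and (3) give

$$\mathsf R(\mathcal E)\le e^{-c_0b_r/3}. \tag{12}$$

The same calculation with an empty continuation shows that, in the simulation,

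$$\Pr(\text{epoch }r\text{ starts at an }r\text{-risky transcript})\le e^{-c_0b_r/3}. \tag{13}$$

Call an epoch **short** if it starts with $|\pi_0|<S$ and is left before its current block is complete. This implies $\mathcal E$. We claim that epoch $r$ is short with probability at most $1/10$ whenever $\ell_r=0$.

For such $r$ we have $b_r\ge d/20$. Data processing for relative entropy and (12) give

$$\mathsf F(\mathcal E)\le\frac{I(z_r;\Pi)+\log2}{c_0b_r/3}.$$

It suffices to have $I(z_r;\Pi)\le c_0b_r/40$. We check the three conditions of the proposition.

1. If the writer is the recipient of batch $r$, then $\Pi$ is independent of $z_r$. If the other party writes, the risk does not change during the block, and (13) proves the claim directly.
2. We have $I(z_r;\Pi)\le c_1d$.
3. Lemma D.2 gives $I(z_r;\Pi)\le10\rho^2c_1Md=4\cdot10^5c_1d$.

A sufficiently small $c_1$ proves the claim.

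Suppose the simulation enters epoch $N$ before writing all $S$ bits. It has then left all $2^H$ epochs of level $0$, and at most $R\le2^{H-1}$ of them completed a block. At least half were short. By Markov's inequality, this event has probability at most $1/5$.

It remains to bound aborts. By (9), those caused by $p^r(\pi)<e^{-D}$ have total probability at most $N2^{S+1}e^{-D}\le0.01$. At any other departure, the conditional probability of aborting is at most $\operatorname{risk}_r(\pi)$. The simulation never appends a bit that makes the transcript risky, so this risk exceeds $\eta$ only if the epoch started at a risky transcript. By (13) and (3), the total abort probability is at most $0.03$.

If the transcript is complete on leaving epoch $N-1$, then $z_N$ is drawn afterwards. By Hoeffding's inequality, the output then succeeds with probability at most $e^{-0.48b_N}\le0.01$. The simulation therefore finishes with an unsuccessful output with probability at least $1-0.2-0.03-0.01>3/4$. By (9), the true protocol fails with at least this probability. □

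### D.3 Auxiliary Lemmas

**Lemma D.1.** *Suppose a random input contains a list of $k$ independent uniform items, independent of the rest of the input. Let an event $A$ have probability $\alpha\ge e^{-D}$. Let $\alpha'(v)$ be its probability after planting $v$ at a uniform position. For uniform $v$,*

$$\mathbb E\big(1-\alpha'(v)/\alpha\big)_+\le\sqrt{D/(2k)}.$$

*Proof.* The ratio $\alpha'/\alpha$ is the density, relative to the uniform law, of a uniformly selected entry conditioned on $A$. Conditioning gives the whole list relative entropy at most $\log(1/\alpha)\le D$. By superadditivity and convexity, the selected entry has relative entropy at most $D/k$. Apply Pinsker's inequality. □

The next lemma is a form of the distributed data-processing inequality of Braverman et al. (2016). We include a proof for completeness.

**Lemma D.2.** *Let $z$ be uniform on $\{\pm1\}^b$. Given $z$, let the signs $\xi_{ik}$ be independent with means $\rho z_k$, where $\rho\le1/5$. If an $n$-bit transcript has conditional law $\prod_it_i(\pi,\xi_i)$, then $I(z;\Pi)\le10\rho^2n$.*

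*Proof.* Let $P_z$ be the law of $\Pi$ given $z$, and let $z^{(k)}$ be $z$ with coordinate $k$ flipped. Independence of the coordinates and convexity give

$$I(z;\Pi)\le\sum_kI(z_k;\Pi\mid z_{-k})\le\sum_k\mathbb E\,\mathrm{KL}(P_z\|P_{z^{(k)}}).$$

By the product form and Bayes' rule,

$$\frac{P_{z^{(k)}}(\Pi)}{P_z(\Pi)}=\prod_i(1+\eta_{ik}),\qquad\eta_{ik}=-\frac{2\rho}{1-\rho^2}\big(\mathbb E[z_k\xi_{ik}\mid z,\Pi]-\rho\big).$$

Under $P_z$, each $\eta_{ik}$ is centered and has absolute value at most $1/2$. Using $-\log(1+t)\le-t+t^2$ and then Pinsker's inequality,

$$\mathbb E\,\mathrm{KL}(P_z\|P_{z^{(k)}})\le\sum_i\mathbb E\eta_{ik}^2\le10\rho^2\sum_iI(\xi_{ik};\Pi\mid z).$$

Conditional independence gives $\sum_{i,k}I(\xi_{ik};\Pi\mid z)\le I(\xi;\Pi\mid z)\le n$. Summing over $k$ completes the proof. □
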